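# Tighter only at exponential cost: worst-case limits of semidefinite relaxations for convex sparse standard quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Standard Quadratic optimization Problem asks for the minimum of a quadratic form over the points of the standard simplex in $\mathbb R^n$ with at most $\rho$ nonzero entries. Bomze, Peng, Qiu and Yıldırım proposed doubly nonnegative (DNN) relaxations of size $O(n^2)$ for it, and a generator of instances on which the sparsity constraint raises the optimal value. We measure a relaxation by the fraction of this increase that it certifies. If the objective is strictly convex on the simplex with condition number at most $\kappa$, the DNN relaxations certify a fraction of at least $1/\kappa$. Our main result is a matching lower bound. Fix $\kappa>1$ and $\varepsilon>0$, and let $\min\{\rho,n-\rho\}$ be large. Then every semidefinite relaxation whose feasible set does not depend on the objective needs size $2^{\Omega(\min\{\rho,n-\rho\})}$ to guarantee the fraction $1/\kappa+\varepsilon$. This holds already for the reorderings of a single instance of the form produced by the generator. If the condition number is unrestricted and $\rho\le n/2$, guaranteeing any fixed positive fraction on convex instances takes size $\binom n\rho^{\Theta(1)}$ in the same model. The lower bounds need no complexity assumption. They rest on a recent theorem of Pelleriti and Pokutta on positive semidefinite rank, and the sharp constant comes from a multiscale hashing construction.

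**Keywords:** Quadratic optimization, cardinality constraint, doubly nonnegative relaxation, condition number, extension complexity

**AMS Subject Classification:** 90C20, 90C22, 90C60

## 1 The question: introduction and motivation

Let $e\in\mathbb R^n$ be the all-ones vector, and let $\|y\|_0$ count the nonzero entries of $y$. For a symmetric matrix $Q$ and $1\le\rho\le n$, the sparse Standard Quadratic optimization Problem (sparse StQP) is
$$
\ell_\rho(Q):=\min\{y^\top Qy:\ y\in F_\rho\},\qquad F_\rho:=\{y\in\mathbb R^n_+:\ e^\top y=1,\ \|y\|_0\le\rho\}.
$$
Convex instances model the selection of a portfolio with few assets. An instance is *nontrivial* if $\ell_\rho(Q)>\ell_n(Q)$.

Bomze, Peng, Qiu and Yıldırım [6] derived four DNN relaxations, called (D1A), (D1B), (D2A) and (D2B). Their convex test problems have the form
$$
Q=(I-ex^\top)R(I-xe^\top),\qquad R\succ 0,\quad x\in F_n,\quad \rho_0:=\|x\|_0>\rho. \tag{1}
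$$
We call every matrix (1) a *PSD instance*. It satisfies $y^\top Qy=(y-x)^\top R(y-x)$ on $F_n$, so $\ell_n(Q)=0<\ell_\rho(Q)$. In the experiments of [6], the relaxations were exact on most of the PSD instances that were solved to optimality. We ask what they guarantee in the worst case, and how large a relaxation must be to guarantee more.

A *relaxation of size $N$* for the pair $(n,\rho)$ is a set
$$
K=\{\Phi(Z):\ Z\in\mathcal A,\ Z\succeq 0\}\quad\text{with}\quad yy^\top\in K\ \text{ for all }y\in F_\rho.
$$
Here $\mathcal A$ is an affine space of symmetric $N\times N$ matrices, and $\Phi$ is an affine map into the symmetric $n\times n$ matrices. Several semidefinite blocks count with the sum of their orders, a linear inequality counts as one, and equations are free. The bound given by $K$, and the fraction of the gap that it closes on a nontrivial instance, are
$$
\nu_K(Q):=\inf_{X\in K}\langle Q,X\rangle,\qquad \gamma_K(Q):=\frac{\nu_K(Q)-\ell_n(Q)}{\ell_\rho(Q)-\ell_n(Q)}.
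$$
This model contains the four DNN relaxations; for example, (D1B) has size at most $9n^2$. It also contains their strengthenings by any fixed list of valid linear or semidefinite cuts, and all levels of the moment hierarchy. It does not contain cuts or branching decisions chosen after seeing $Q$.

If $d^\top Qd>0$ for all nonzero $d\perp e$, the *condition number* $\kappa(Q)$ is the ratio of the largest to the smallest value of $d^\top Qd$ over unit vectors $d\perp e$. For (1) we have $d^\top Qd=d^\top Rd$ whenever $d\perp e$, so $\kappa(Q)$ is at most the condition number of $R$.

### 1.1 Related literature and contributions

Classical relaxations of the sparse StQP were analysed in [5], before the stronger ones of [6]. Further semidefinite relaxations of sparse quadratic problems appear in [2, 8, 13]. Hou, Nguyen, Toh and Wang [13] again report very small gaps on PSD test instances.

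Spectral guarantees are familiar in sparse regression [3, 9]. The closest negative result known to us is due to Lin, Mirrokni and Woodruff [16]. Under a randomized Small-Set Expansion Hypothesis, they show that an efficient least-squares algorithm cannot match the best sparse value while enlarging the support by only a fixed sublinear power of the restricted condition number. That result is conditional and determines an exponent. We keep the sparsity fixed and determine, unconditionally, the exact constant that small relaxations can guarantee.

Lower bounds for general semidefinite relaxations began with Lee, Raghavendra and Steurer [15]. For approximating constraint satisfaction problems, they were made nearly exponential by Kothari and Lin [14] and exponential by Pelleriti and Pokutta [17]. Encoding such problems with penalty terms gives hard sparse StQPs, but loses control of the condition number. Our main task is to find an encoding of linear size that loses essentially nothing in $\kappa$.

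We prove the following.

(i) The four DNN relaxations close at least the fraction $1/\kappa$ on every nontrivial instance with $\kappa(Q)\le\kappa$ (Theorem 2.1).

(ii) For fixed $\kappa>1$ and $\varepsilon>0$ and large $\min\{\rho,n-\rho\}$, guaranteeing $1/\kappa+\varepsilon$ on PSD instances with $\kappa(Q)\le\kappa$ requires size $2^{\Omega(\min\{\rho,n-\rho\})}$ (Theorem 5.1). If $\rho/n$ stays away from $0$ and $1$, the exponent is optimal up to a constant factor.

(iii) For $\rho\le n/2$ and large $n$, guaranteeing a fixed positive fraction on all PSD instances requires size $\binom n\rho^{\Omega(1)}$ (Theorem 5.2). Size $\binom n\rho^2$ suffices for exactness on all convex instances (Proposition 2.1).

The main result is (ii). Statement (i) is a short rounding argument, and (iii) is a more direct application of [17].

Several ingredients have precedents. The rounding in (i) is the resampling rule of Fearnhead and Clifford [10]. The random linear system in Section 3 is of the kind used for moment hierarchies by Schoenebeck [18] and Tulsiani [19]. Guruswami, Raghavendra, Saket and Wu [12] and Briët, Regev and Saket [7] encode constraints by a subspace and then apply an embedding that separates basis vectors from spread vectors. We follow that pattern. Our embedding uses four-wise independent hashing, as in sketching [1], at many scales at once. Bhattiprolu [4] uses a related device, subsampling at all dyadic scales, to detect sparse vectors.

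### 1.2 Notation and organisation

We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$, and $\mathbf 1_T$ is the indicator vector of a set $T$. The symmetric $n\times n$ matrices form the space $\mathcal S^n$, with the trace inner product. For $\alpha,\sigma\in\mathbb F_2^r$, the product $\alpha\cdot\sigma$ is taken modulo 2. A random binary string is *$t$-wise uniform* if its restriction to any set of at most $t$ positions is uniform. A *reordering* of $Q$ is a matrix $P^\top QP$, where $P$ is a permutation matrix. Reordering preserves $\ell_\rho$, $\ell_n$, the condition number and the form (1).

Section 2 contains the positive results. Section 3 constructs a function that small relaxations cannot bound well. Section 4 embeds this function in a well-conditioned PSD instance. The lower bounds follow in Section 5, and Section 6 concludes.

## 2 Two guarantees for convex instances

### 2.1 The DNN relaxations

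By [6, Proposition 3.3], none of the four relaxations gives a smaller bound than (D2B). That relaxation minimizes $\langle Q,X\rangle$, and its constraints include
$$
\begin{gathered}
e^\top y=1,\quad e^\top u=\rho,\quad e^\top Xe=1,\quad \operatorname{diag}U=u,\quad\operatorname{diag}W=y,\\
\begin{pmatrix}1&y^\top&u^\top\\ y&X&W\\ u&W^\top&U\end{pmatrix}\ \text{is positive semidefinite and entrywise nonnegative.}
\end{gathered}\tag{2}
$$
We use only these. They imply $y\in F_n$, $X\succeq yy^\top$, $0\le u_i\le1$ and $y_i^2\le X_{ii}u_i$.

**Lemma 2.1.** *If (2) holds, there is a random vector $z\in F_\rho$ with $\mathbb Ez=y$ and $\mathbb E\|z-y\|^2\le\operatorname{tr}(X-yy^\top)$.*

*Proof.* If $\|y\|_0\le\rho$, take $z=y$. Otherwise let $A$ be the support of $y$. Choose $\tau>0$ such that the numbers $p_i=\min\{1,y_i/\tau\}$, $i\in A$, sum to $\rho$. The polytope $\{p\in[0,1]^A:\sum_ip_i=\rho\}$ has integral vertices. Hence there is a random set $S\subseteq A$ of size $\rho$ with $\Pr(i\in S)=p_i$.

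Put $z_i=y_i/p_i$ for $i\in S$, and $z_i=0$ elsewhere. Then $\mathbb Ez=y$. The set $S$ contains all indices with $p_i=1$, and each of its other elements has $z_i=\tau$. Thus $e^\top z$ is constant, and equals its mean $1$. So $z\in F_\rho$.

For $i\in A$ we have $u_i\in(0,1]$, and $p_i$ minimizes $t\mapsto y_i^2/t+\tau^2t$ on $(0,1]$. Therefore
$$
\mathbb E\|z\|^2+\tau^2\rho=\sum_{i\in A}\Big(\frac{y_i^2}{p_i}+\tau^2p_i\Big)\le\sum_{i\in A}\Big(\frac{y_i^2}{u_i}+\tau^2u_i\Big)\le\operatorname{tr}X+\tau^2\rho .
$$
Subtracting $\|y\|^2+\tau^2\rho$ proves the claim. ∎

**Theorem 2.1.** *On a nontrivial instance with $\kappa(Q)\le\kappa$, each of the four DNN relaxations closes at least the fraction $1/\kappa$ of the gap.*

*Proof.* Let $a>0$ be the minimum of $d^\top Qd$ over unit vectors $d\perp e$. Take a solution of (2) and put $\Delta=X-yy^\top$. Since $\Delta\succeq0$ and $e^\top\Delta e=0$, we have $\Delta e=0$. Hence $\langle Q,\Delta\rangle\ge a\operatorname{tr}\Delta$.

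Let $z$ be as in Lemma 2.1. Since $z-y\perp e$,
$$
\ell_\rho(Q)\le\mathbb E\,z^\top Qz\le y^\top Qy+\kappa a\operatorname{tr}\Delta\le y^\top Qy+\kappa\langle Q,\Delta\rangle .
$$
As $y^\top Qy\ge\ell_n(Q)$ and $\kappa\ge1$, this gives $\ell_\rho(Q)-\ell_n(Q)\le\kappa\big(\langle Q,X\rangle-\ell_n(Q)\big)$. ∎

### 2.2 Listing all supports

The following standard disjunctive formulation is our benchmark for size.

**Proposition 2.1.** *There is a relaxation $K$ of size $2\rho\binom n\rho$ such that $\nu_K(Q)=\ell_\rho(Q)$ whenever $d^\top Qd\ge0$ for all $d\perp e$. For $\rho\le n/2$, its size is at most $\binom n\rho^2$.*

*Proof.* Let $K$ consist of the sums $\sum_{|S|=\rho}X^S$ in which each $X^S\succeq0$ is supported on $S\times S$, each $X^Se\ge0$, and the numbers $t_S=e^\top X^Se$ sum to $1$. This is a relaxation of the stated size.

If $t_S=0$, then $X^Se=0$, so $\langle Q,X^S\rangle\ge0$. If $t_S>0$, then $y=X^Se/t_S$ lies in $F_\rho$. The matrix $X^S-t_Syy^\top$ annihilates $e$, and it is positive semidefinite by the Cauchy–Schwarz inequality. In both cases $\langle Q,X^S\rangle\ge t_S\ell_\rho(Q)$, and summing over $S$ proves exactness. Finally, $2\rho\le n\le\binom n\rho$ when $\rho\le n/2$. ∎

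## 3 A function that small relaxations cannot bound

### 3.1 Positive semidefinite rank

For a nonnegative matrix $G$, let $\operatorname{rk}_{\rm psd}G$ be the least order of positive semidefinite matrices $Y_i,Z_j$ with $G_{ij}=\langle Y_i,Z_j\rangle$. This quantity is subadditive. It is unchanged by positive scaling and by repeating rows or columns. The entrywise square of a real matrix of rank $p$ has positive semidefinite rank at most $p$, because $(u^\top v)^2=\langle uu^\top,vv^\top\rangle$.

The next lemma is the usual factorization argument; see [11].

**Lemma 3.1.** *Let $K$ be a relaxation of size $N$. Suppose that $\nu_K(Q_i)\ge\lambda$ for finitely many matrices $Q_i$, and let $y_j$ be finitely many points of $F_\rho$. Then $\operatorname{rk}_{\rm psd}(y_j^\top Q_iy_j-\lambda)_{i,j}\le N+1$.*

*Proof.* The range of a feasible $Z$ of maximal rank contains the range of every feasible matrix. If this range is zero, $K$ is a point and the claim is clear. Otherwise we restrict to this range, so that Slater's condition holds.

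Strong duality gives $Y_i\succeq0$ and $t_i\ge0$ with $\langle Q_i,\Phi(Z)\rangle-\lambda=\langle Y_i,Z\rangle+t_i$ for all feasible $Z$. Choose feasible $Z_j$ with $\Phi(Z_j)=y_jy_j^\top$. The block diagonal matrices $Y_i\oplus t_i$ and $Z_j\oplus1$ form the required factorization. ∎

The only deep result that we import is the following.

**Theorem 3.1** (Pelleriti and Pokutta [17, Example 1.2 and Corollary 3.6]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge1$ be an integer, and let $(u_i)$ and $(v_j)$ be finite families of binary strings of length $p$. Suppose that each family is $2d$-wise uniform when its index is chosen uniformly. Let $0<s\le1$, and suppose that the matrix $G_{ij}=d_H(u_i,v_j)/p-s$ is nonnegative, where $d_H$ is the Hamming distance. Then*
$$
s\exp(c_1ds^{3/2})\le c_2(\operatorname{rk}_{\rm psd}G)^2.
$$

### 3.2 A random linear system

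Fix $r\ge2$, and put
$$
\Sigma=\mathbb F_2^r,\qquad L=2^r-1,\qquad\theta=\sqrt{2(r+1)/L}.
$$
Note that $\theta\to0$ as $r\to\infty$.

For $m\ge1$, let $J=[m]\times(\Sigma\setminus\{0\})$. The pairs in $J$ with a common first entry form a *block*. Given a map $\iota:J\to[m]$ and a string $b\in\mathbb F_2^J$, define for $w\in\Sigma^m$ and $z\in\mathbb F_2^m$
$$
v(w,z)_{q\alpha}=\alpha\cdot w_q+z_{\iota(q,\alpha)}\in\mathbb F_2,\qquad
\beta(w,z)=\frac1{|J|}\sum_{(q,\alpha)\in J}(-1)^{b_{q\alpha}+v(w,z)_{q\alpha}}.
$$

**Lemma 3.2.** *There is $\delta=\delta(r)>0$ such that, for every $m$, one can choose $\iota$ and $b$ with the following properties.*

(i) *For uniform $(w,z)$, the string $v(w,z)$ is $\lfloor\delta m\rfloor$-wise uniform.*

(ii) *$\beta(w,z)\le\theta$ for all $(w,z)$.*

*Proof.* (i) The entries of $v$ are linear forms in $(w,z)$. It suffices to exclude a nonempty set $U\subseteq J$ of size $s\le\delta m$ whose forms sum to zero. Choose the values of $\iota$ independently and uniformly.

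Two distinct nonzero vectors of $\Sigma$ are linearly independent. So every block met by such a set $U$ contains at least three of its elements. Thus $s\ge3$, and $U$ lies in a union of $\lfloor s/3\rfloor$ blocks. We use the bound $\binom mj\le(3m/j)^j$, whose right side increases for $0<j\le m$. It leaves at most $(9\cdot2^Lm/s)^{s/3}$ candidates for $U$.

Moreover, $\iota$ must take each value an even number of times on $U$, so $|\iota(U)|\le s/2$. For a given candidate, this has probability at most
$$
\binom m{\lfloor s/2\rfloor}\Big(\frac s{2m}\Big)^s\le\Big(\frac{3s}{2m}\Big)^{s/2}.
$$
The product of the two bounds is at most $(300\cdot4^Ls/m)^{s/6}$. With $\delta=(64\cdot300\cdot4^L)^{-1}$, this is at most $2^{-s}$. The sum over $s\ge3$ is less than $1$.

(ii) Fix $\iota$ and choose $b$ uniformly. For each $(w,z)$, Hoeffding's inequality gives
$$
\Pr(\beta(w,z)>\theta)\le\exp(-\theta^2mL/2)=\exp(-m(r+1)).
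$$
There are only $2^{m(r+1)}$ pairs $(w,z)$. ∎

From now on, $\iota$ and $b$ are as in Lemma 3.2. Let $J_i=\iota^{-1}(i)$ and $p_i=|J_i|/|J|$. Let $\mu_i(w)$ be the average of $(-1)^{b_{q\alpha}+\alpha\cdot w_q}$ over $(q,\alpha)\in J_i$, with $\mu_i=0$ if $J_i$ is empty. Our function is
$$
\varphi(w):=\sum_{i=1}^mp_i\,\mu_i(w)^2 .
$$
Since $\beta(w,z)=\sum_ip_i\mu_i(w)(-1)^{z_i}$, we have
$$
\varphi(w)\le\sum_ip_i|\mu_i(w)|=\max_z\beta(w,z)\le\theta. \tag{3}
$$
So $\varphi$ is uniformly small. The next result says that a small relaxation cannot even certify $\varphi\le1-\eta$ for all translates of $\varphi$.

**Proposition 3.1.** *Let $0<\eta\le1/2$, and let $r$ be such that $\theta\le1/2$. There are $c_0>0$ and $m_0$, depending only on $r$ and $\eta$, such that the following holds for $m\ge m_0$. Suppose that $Q\in\mathcal S^n$, points $y_w\in F_\rho$, permutation matrices $P_w$, and numbers $\lambda\in\mathbb R$ and $\zeta>0$ satisfy*
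$$
P_wy_{w'}=y_{w+w'},\qquad y_w^\top Qy_w=\lambda+\zeta\big(1-\eta-\varphi(w)\big)\qquad(w,w'\in\Sigma^m). \tag{4}
$$
*Then every relaxation $K$ of size at most $2^{c_0m}$ has $\nu_K(P_w^\top QP_w)<\lambda$ for some $w$.*

*Proof.* Suppose that $K$ has size $N$ and that all these bounds are at least $\lambda$. By Lemma 3.1 and (4), the matrix $(1-\eta-\varphi(w+w'))_{w,w'}$ has positive semidefinite rank at most $N+1$.

Now index rows by $(w,z)$ and columns by $(w',z')$. Expanding the squares below gives
$$
\begin{aligned}
&\big(1-\eta-\varphi(w+w')\big)+\sum_ip_i\big(\mu_i(w+w')-(-1)^{z_i+z_i'}\big)^2\\
&\qquad=2-2\beta(w+w',z+z')-\eta
=4\left(\frac{d_H\big(b+v(w,z),\,v(w',z')\big)}{|J|}-\frac\eta4\right).
\end{aligned}
$$
The matrix inside the $i$th square has rank at most $|J_i|+1$. Hence the matrix on the right is nonnegative, and its positive semidefinite rank is at most $N+1+2^rm$.

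Both families of strings are $2d$-wise uniform for $d=\lfloor\delta m/2\rfloor$. Once $d\ge1$, Theorem 3.1 yields
$$
(N+1+2^rm)^2\ge\frac{\eta}{4c_2}\exp\big(c_1\lfloor\delta m/2\rfloor(\eta/4)^{3/2}\big).
$$
For a suitable $c_0>0$ and all large $m$, this forces $N>2^{c_0m}$. ∎

## 4 Generating hard well-conditioned instances

We will take $R=\kappa I-(\kappa-1)\Pi$ for an orthogonal projection $\Pi$. The range of $\Pi$ must be almost orthogonal to the indicator vector of every small set. On a special family of small sets, the squared length of the projected indicator must be proportional to $\varphi$. Section 4.1 achieves this for sets that pick one element from each of $m$ copies of $\Sigma$. Section 4.2 removes that restriction.

Throughout this section $0<\eta\le1/2$. We fix integers $M$ and $r$, depending only on $\eta$, such that
$$
M\ge(96/\eta)^2,\qquad r\ge2M,\qquad 2M8^M\sqrt\theta\le1. \tag{5}
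$$
In particular, $\theta\le1/2$ and $4^{-M}\le\eta$.

### 4.1 A subspace with small coordinates

Consider real functions $g$ on $[m]\times\Sigma$, with the inner product
$$
\langle g,g'\rangle=\frac1m\sum_{q,\sigma}g(q,\sigma)g'(q,\sigma)
$$
and its norm $\|g\|$. Write $g_q=g(q,\cdot)$, so that $\|g\|^2=\frac1m\sum_q\|g_q\|_2^2$. For $w\in\Sigma^m$, let $f_w(q,\sigma)$ be $1$ if $\sigma=w_q$ and $0$ otherwise. Let $V$ be the space of all functions
$$
g^\xi(q,\sigma)=2^{-r}\sum_{\alpha\ne0}(-1)^{b_{q\alpha}+\alpha\cdot\sigma}\,\xi_{\iota(q,\alpha)},\qquad\xi\in\mathbb R^m .
$$

**Lemma 4.1.** *The following relations hold:*
$$
\max_{g\in V,\ \|g\|=1}\langle f_w,g\rangle^2=(1-2^{-r})\varphi(w)\qquad(w\in\Sigma^m), \tag{6}
$$
$$
\frac1m\sum_q\|g_q\|_\infty\le2\sqrt\theta\,\|g\|\qquad(g\in V). \tag{7}
$$

*Proof.* The definitions and the orthogonality of characters give
$$
\langle f_w,g^\xi\rangle=(1-2^{-r})\sum_ip_i\mu_i(w)\xi_i,\qquad\|g^\xi\|^2=(1-2^{-r})\sum_ip_i\xi_i^2.
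$$
The Cauchy–Schwarz inequality and its equality case yield (6).

By (3) and (6), every $g\in V$ satisfies
$$
\frac1m\sum_q\max_\sigma g(q,\sigma)=\max_w\langle f_w,g\rangle\le\sqrt\theta\,\|g\|.
$$
The same holds for $-g$. Each $g_q$ sums to zero, so $\|g_q\|_\infty\le\max g_q+\max(-g_q)$. This proves (7). ∎

### 4.2 Hashing at many scales

Identify the additive group $\Sigma$ with the field of order $2^r$. Let $\mathcal H$ be the set of the $2^{4r}$ polynomials of degree at most three over this field. For uniform $h\in\mathcal H$, the values at any four distinct points are independent and uniform. For $l\in[M]$, let $h_l(\sigma)\in\mathbb F_2^{2l}$ consist of the first $2l$ bits of $h(\sigma)$.

Put
$$
\Omega=\{(l,q,h,a):\ l\in[M],\ q\in[m],\ h\in\mathcal H,\ a\in\mathbb F_2^{2l}\},\qquad k=Mm|\mathcal H|.
$$
Then $|\Omega|\le4^Mk$. The special sets are
$$
T_w=\{(l,q,h,a)\in\Omega:\ a=h_l(w_q)\},
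$$
and each has exactly $k$ elements. The map
$$
(l,q,h,a)\mapsto\big(l,q,h(\cdot+w_q),a\big) \tag{8}
$$
is a permutation of $\Omega$. It carries $T_{w'}$ onto $T_{w+w'}$ for every $w'$.

Define a linear map $B$ into the Euclidean space $\mathbb R^\Omega$ by
$$
(Bg)(l,q,h,a)=\sum_{\sigma\in\Sigma}g(q,\sigma)\big(\mathbf 1[h_l(\sigma)=a]-4^{-l}\big).
$$
Let $\Pi$ be the orthogonal projection onto $B(V)$.

**Proposition 4.1.** *The projection $\Pi$ has the following properties.*

(i) *$\Pi\mathbf 1_\Omega=0$.*

(ii) *There is $\chi\in[1-\eta,1]$ such that $\|\Pi\mathbf 1_{T_w}\|^2=\chi k\,\varphi(w)$ for all $w$.*

(iii) *$\|\Pi\mathbf 1_T\|^2\le\eta k$ for every $T\subseteq\Omega$ with $|T|\le k$.*

*Proof.* (i) For fixed $(l,q,h)$, the entries of $Bg$ sum to zero over $a$.

(ii) By pairwise independence,
$$
\mathbb E_h\sum_a\big(\mathbf 1[h_l(\sigma)=a]-4^{-l}\big)\big(\mathbf 1[h_l(\sigma')=a]-4^{-l}\big)=(1-4^{-l})\,\mathbf 1[\sigma=\sigma']. \tag{9}
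$$
Hence $(Bg)^\top Bg'=\omega k\langle g,g'\rangle$ for all $g,g'$, where
$$
\omega=1-\frac1M\sum_{l=1}^M4^{-l}\ge1-\frac1{3M}\ge\frac23.
$$
Consequently, for every $T\subseteq\Omega$,
$$
\|\Pi\mathbf 1_T\|^2=\frac1{\omega k}\max_{g\in V,\ \|g\|=1}(\mathbf 1_T^\top Bg)^2. \tag{10}
$$
The entries of $\mathbf 1_{T_w}-Bf_w$ do not depend on $a$. By the zero sums noted in (i), $\mathbf 1_{T_w}^\top Bg=\omega k\langle f_w,g\rangle$. Now (6) and (10) prove (ii), with $\chi=\omega(1-2^{-r})\ge1-1/M\ge1-\eta$.

(iii) Let $g\in V$ with $\|g\|=1$, and put $\tau=M^{-1/4}$. Since $|T|\le k$,
$$
\mathbf 1_T^\top Bg\le\tau k+|\mathcal H|\sum_{q,l}E_{ql},\qquad E_{ql}:=\mathbb E_h\sum_a\big((Bg)(l,q,h,a)-\tau\big)_+. \tag{11}
$$
Fix $q$, and write $s=\|g_q\|_2$ and $t=\|g_q\|_\infty$. We bound $E_{ql}$ in two ways. First, there are $4^l$ values of $a$, so the Cauchy–Schwarz inequality and (9) give
$$
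E_{ql}\le\mathbb E_h\sum_a|(Bg)(l,q,h,a)|\le2^ls. \tag{12}
$$

Second, fix $a$. The variables $\mathbf 1[h_l(\sigma)=a]-4^{-l}$, $\sigma\in\Sigma$, are centred and four-wise independent. Their second and fourth moments are at most $4^{-l}$. Thus
$$
\mathbb E_h\,(Bg)(l,q,h,a)^4\le4^{-l}\sum_\sigma g(q,\sigma)^4+3\cdot4^{-2l}s^4.
$$
We have $\sum_\sigma g(q,\sigma)^4\le ts^3$, and $(u-\tau)_+\le u^4/\tau^3$ for all real $u$. Summing over $a$ gives
$$
E_{ql}\le\tau^{-3}\big(ts^3+3\cdot4^{-l}s^4\big). \tag{13}
$$

Use (12) for the scales with $2^l\le s$. Their total contribution is at most $2s^2$. Use (13) for the scales with $2^l>s$. For these scales $s^3\le8^M$, and the terms $3\cdot4^{-l}s^4$ sum to at most $4s^2$. As $\tau\le1$, we obtain
$$
\sum_lE_{ql}\le\tau^{-3}\big(6\|g_q\|_2^2+M8^M\|g_q\|_\infty\big).
$$
The coefficient $6$ does not grow with $M$, which is the reason for using many scales.

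Summing over $q$ and applying (7) and (5) gives $\sum_{q,l}E_{ql}\le7m\tau^{-3}$. By (11),
$$
\mathbf 1_T^\top Bg\le\tau k+\frac{7k}{M\tau^3}=8\tau k.
$$
The same bound holds for $-g$. Finally, (10) and (5) give
$$
\|\Pi\mathbf 1_T\|^2\le64\tau^2k/\omega\le96k/\sqrt M\le\eta k.\qquad∎
$$

### 4.3 The instance

Put $C=M2^{4r}4^M$, which depends only on $\eta$.

**Algorithm 1** (a hard PSD instance).

*Input:* $\kappa>1$ and integers $\rho<\rho_0\le n$ with $\bar\rho:=\min\{\rho,\rho_0-\rho\}\ge C$.

1. Set $m=\lfloor\bar\rho/C\rfloor$, and construct $\Omega$, $k$ and $\Pi$ as above.
2. Identify $\Omega$ with a subset of $A=[\rho+k]$, and extend $\Pi$ by zeros to an $n\times n$ matrix.
3. Set $y_w=(\mathbf 1_A-\mathbf 1_{T_w})/\rho\in F_\rho$ for $w\in\Sigma^m$.
4. Set $x=(1-t)\mathbf 1_A/(\rho+k)+t\,\mathbf 1_{[\rho_0]}/\rho_0$, with $t\in(0,1)$ so small that
$$
x_i\ge\frac{1-\eta}\rho\quad(i\in A),\qquad D:=\|y_w-x\|^2\le\frac k{\rho^2}. \tag{14}
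$$
5. Set $R=\kappa I-(\kappa-1)\Pi$, and return $Q=(I-ex^\top)R(I-xe^\top)$.

These steps are well defined. We have $|\Omega|\le4^Mk=Cm\le\bar\rho$, so $k\le\eta\rho$ and $\rho+k\le\rho_0$. The number $D$ does not depend on $w$, because $x$ is constant on $A$. At $t=0$ we have $x_i=1/(\rho+k)$ on $A$ and $D=k/(\rho(\rho+k))$, so both inequalities in (14) are strict there.

The output has the form (1) with $\|x\|_0=\rho_0$. The eigenvalues of $R$ are $1$ and $\kappa$.

**Proposition 4.2.** *The output of Algorithm 1 satisfies*
$$
\ell_\rho(Q)\ge\frac{\kappa(1-\eta)^2}{1+\kappa\eta}\cdot\frac k{\rho^2}.
$$
*Furthermore, (4) holds for suitable $P_w$, some $\zeta>0$ and some $\lambda\le(1+2\kappa\eta)k/\rho^2$.*

*Proof.* Let $y\in F_\rho$. Since $|A|=\rho+k$, the vector $y$ vanishes on some set $T\subseteq A$ with $|T|=k$. By (14), $\mathbf 1_T^\top(x-y)\ge(1-\eta)k/\rho$.

We have $R^{-1}=\kappa^{-1}I+(1-\kappa^{-1})\Pi$. Proposition 4.1(iii), applied to $T\cap\Omega$, gives $\mathbf 1_T^\top R^{-1}\mathbf 1_T\le k(\kappa^{-1}+\eta)$. The first claim now follows from the Cauchy–Schwarz inequality:
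$$
y^\top Qy=(x-y)^\top R(x-y)\ge\frac{\big(\mathbf 1_T^\top(x-y)\big)^2}{\mathbf 1_T^\top R^{-1}\mathbf 1_T}.
$$

Let $P_w$ act on $\Omega$ by (8) and fix all other coordinates. Then $P_wy_{w'}=y_{w+w'}$. Since $x$ and $\mathbf 1_A$ are constant on $\Omega$, Proposition 4.1(i) gives $\Pi(y_w-x)=-\Pi\mathbf 1_{T_w}/\rho$. By Proposition 4.1(ii),
$$
y_w^\top Qy_w=\kappa D-\zeta\varphi(w),\qquad\zeta:=(\kappa-1)\chi k/\rho^2>0.
$$
Thus (4) holds with
$$
\lambda=\kappa D-\zeta(1-\eta)\le\big(\kappa-(\kappa-1)(1-\eta)^2\big)\frac k{\rho^2}\le(1+2\kappa\eta)\frac k{\rho^2}.\qquad∎
$$

## 5 Two lower bounds on the size of relaxations

### 5.1 Bounded condition number

**Theorem 5.1.** *For all $\kappa>1$ and $\varepsilon>0$ there are $c,C_0>0$ with the following property. Let $\rho<\rho_0\le n$ be integers with $\bar\rho=\min\{\rho,\rho_0-\rho\}\ge C_0$. Then there is a PSD instance $Q$, with $\|x\|_0=\rho_0$ and $\kappa(Q)\le\kappa$, such that every relaxation $K$ of size at most $2^{c\bar\rho}$ satisfies*
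$$
\gamma_K(Q')<\frac1\kappa+\varepsilon
$$
*for some reordering $Q'$ of $Q$.*

*Proof.* Choose $\eta\in(0,1/2]$ so small that
$$
\frac{(1+2\kappa\eta)(1+\kappa\eta)}{\kappa(1-\eta)^2}\le\frac1\kappa+\varepsilon. \tag{15}
$$
Take $M$, $r$ and $C$ from Section 4, and $c_0$ and $m_0$ from Proposition 3.1. Put $C_0=C(m_0+1)$ and $c=c_0/(2C)$.

Let $Q$ be the output of Algorithm 1. Then $m\ge m_0$ and $c\bar\rho\le c_0m$. By Propositions 3.1 and 4.2, some reordering $Q'$ has
$$
\nu_K(Q')<(1+2\kappa\eta)k/\rho^2.
$$
Since $\ell_n(Q')=0$, the lower bound on $\ell_\rho$ in Proposition 4.2 shows that $\gamma_K(Q')$ is smaller than the left side of (15). ∎

The instance is chosen before the relaxation. If $K$ is invariant under permutations of the variables, one can take $Q'=Q$. Taking $\rho_0=n$ and combining Theorems 2.1 and 5.1 gives the following.

**Corollary 5.1.** *Fix $\kappa>1$. Let $\rho=\rho(n)$ and $N=N(n)\ge9n^2$ satisfy $\log N=o(\min\{\rho,n-\rho\})$. Then*
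$$
\lim_{n\to\infty}\ \sup_{K}\ \inf_{Q}\ \gamma_K(Q)=\frac1\kappa,
$$
*where $K$ ranges over the relaxations of size at most $N$, and $Q$ over the nontrivial instances with $\kappa(Q)\le\kappa$. The relaxation (D1B) attains this limit.*

For example, let $\rho=\lfloor n/4\rfloor$. Size $O(n^2)$ guarantees $1/\kappa$, and no size $2^{o(n)}$ guarantees a larger constant. By Proposition 2.1, size $2^{O(n)}$ gives exactness.

### 5.2 Unbounded condition number

If the condition number may grow, we can use penalty terms. The lower bound then matches Proposition 2.1 up to a power, for small $\rho$ as well.

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $1\le\rho\le n/2$, there is a PSD instance $Q$ such that every relaxation $K$ of size at most $\binom n\rho^c$ has $\gamma_K(Q')<\varepsilon$ for some reordering $Q'$ of $Q$.*

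*Proof.* Put $\eta=\varepsilon/4$, and fix $r\ge2$ with $\theta\le1/2$.

Suppose first that $n<2^r\rho$. Then $\log_2\binom n\rho<2^r\rho$ and $\min\{\rho,n-\rho\}=\rho>2^{-r}n$. The claim follows from Theorem 5.1 with $\rho_0=n$, $\kappa=2/\varepsilon$ and tolerance $\varepsilon/2$.

Otherwise let $t=\lfloor r^{-1}\log_2(n/\rho)\rfloor\ge1$ and $m=\rho t$. Then
$$
\log_2n\le\log_2\binom n\rho\le\rho\big(r(t+1)+2\big)\le3rm. \tag{16}
$$
Split $[m]$ into sets $G_1,\dots,G_\rho$ of size $t$. Label $\rho2^{rt}\le n$ of the coordinates by the pairs $(j,\sigma)$ with $j\in[\rho]$ and $\sigma\in\Sigma^{G_j}$. Let $x\in F_n$ be uniform on these coordinates.

Let $y_w$ have the entry $1/\rho$ at each coordinate $(j,w|_{G_j})$, and zero elsewhere. Let $P_w$ send $(j,\sigma)$ to $(j,\sigma+w|_{G_j})$ and fix the unlabelled coordinates. Then $P_wy_{w'}=y_{w+w'}$.

For $(q,\alpha)\in J$ with $q\in G_j$, define a linear form on $\mathbb R^n$ by
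$$
s_{q\alpha}(d)=\rho\sum_\sigma(-1)^{b_{q\alpha}+\alpha\cdot\sigma_q}\,d_{(j,\sigma)}.
$$
Then
$$
\Psi(d)=\min_{\xi\in\mathbb R^m}\frac1{|J|}\sum_{(q,\alpha)\in J}\big(s_{q\alpha}(d)-\xi_{\iota(q,\alpha)}\big)^2
$$
is a positive semidefinite quadratic form. All the forms $s_{q\alpha}$ vanish at $x$, so
$$
\Psi(y_w-x)=\sum_ip_i\big(1-\mu_i(w)^2\big)=1-\varphi(w).
$$
For $\Lambda>0$, define $R\succ0$ by
$$
d^\top Rd=\Psi(d)+\eta\|d\|^2+\Lambda\sum_{j=1}^\rho\Big(\sum_\sigma d_{(j,\sigma)}\Big)^2,
$$
and define $Q$ by (1). The number $D=\|y_w-x\|^2$ lies in $(0,1]$ and does not depend on $w$. Hence $y_w^\top Qy_w=1-\varphi(w)+\eta D$. So (4) holds with $\zeta=1$ and $\lambda=\eta+\eta D\le2\eta$.

For $y\in F_\rho$, the term with $\Lambda$ vanishes at $d=y-x$ only if $\sum_\sigma y_{(j,\sigma)}=1/\rho$ for every $j$. Since $y$ has at most $\rho$ nonzero entries, this forces $y=y_w$ for some $w$. By compactness of $F_\rho$ and (3),
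$$
\lim_{\Lambda\to\infty}\ell_\rho(Q)=\min_w\big(1-\varphi(w)+\eta D\big)>\frac12.
$$
Fix $\Lambda$ with $\ell_\rho(Q)\ge1/2$.

By (16), $m\ge m_0$ for large $n$, and $\binom n\rho^c\le2^{c_0m}$ for $c\le c_0/(3r)$. Proposition 3.1 gives a reordering $Q'$ with $\nu_K(Q')<2\eta$. Hence $\gamma_K(Q')<4\eta=\varepsilon$. ∎

## 6 Discussion, conclusions and outlook

On convex instances with condition number at most $\kappa$, the relaxations of [6] close at least $1/\kappa$ of the gap created by the sparsity constraint. When $\kappa$ is fixed and $\min\{\rho,n-\rho\}$ grows faster than $\log n$, no relaxation of polynomial size guarantees a larger constant. In this regime the strict inequality between (D1B) and (D2B) found in [6] does not affect the limiting worst-case fraction, and neither does any fixed polynomial list of further cuts.

These are asymptotic worst-case statements. The constants in our construction are very large, so the results say nothing about the dimensions $25$ and $50$ tested in [6]. They also leave room for methods that generate cuts or branch in response to the objective.

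One question on size remains open. For bounded $\kappa$ and $\rho=o(n)$, the exponent $\Omega(\rho)$ of Theorem 5.1 is smaller than the exponent $O(\rho\log(n/\rho))$ of Proposition 2.1. We do not know whether size $2^{O(\rho)}n^{O(1)}$ suffices to beat $1/\kappa$.
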